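# THE TRANSPORT OPERATOR AND THE LIMITS OF VARIANCE REDUCTION BY COUPLING LANGEVIN DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much Monte Carlo error can be removed from $N$ stationary Langevin diffusions by correlating their noise, without anticipation and without changing the law of any one of them. The answer is governed by the transport operator $\mathcal T=\nabla\mathcal L^{-1}$, where $\mathcal L$ is the Langevin operator. Under a Poincaré inequality, we turn any smooth bounded approximation of $\mathcal T$ into a Markovian coupling. Its long-time variance is at most $4/N$ times the squared approximation error, plus an $O(N^{-2})$ term that is exponentially small in $N$ for a fixed finite-rank approximation. Conversely, if $\mathcal L$ has discrete spectrum $(\lambda_k)$, every coupling has variance at least $1/(2N\lambda_{2N})$ in the worst case over unit-variance observables. Independent diffusions give $2/(N\lambda_1)$. We determine the optimal order in two settings. For smooth positive targets on a torus it is $1/(N\lambda_N)$. For strongly log-concave targets with bounded condition number, we give matching bounds that are uniform in the dimension.

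## 1 INTRODUCTION

Langevin samplers are often run as ensembles, and expectations are estimated by averaging over particles and time. For $N$ independent particles, the worst-case asymptotic variance of this average is $2/(N\lambda_1)$, where $\lambda_1$ is the spectral gap. The slowest mode therefore sets the error however large the ensemble is.

Spectral particle methods address slow modes through the drift (Chewi et al., 2020; Xu et al., 2025). Anonymous (2027) identified the object behind these methods as the transport operator $\mathcal T=\nabla\mathcal L^{-1}$, whose singular values are $\lambda_k^{-1/2}$, and gave procedures for learning it at low rank. Their convergence guarantee concerns infinitely many particles. It assumes control of the unresolved modes along the flow, and, as they note, it does not follow from a small training loss.

Particles can also interact through their noise. Each particle then remains an exact Langevin diffusion, so errors in a learned operator cause no bias. Nüsken & Pavliotis (2019) formulated the problem of choosing such a coupling optimally and studied its linearization around independence. Two questions arise. Can an approximation of $\mathcal T$ be converted into a coupling with a finite-particle guarantee? And what is the best that any coupling can do?

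For the first question, we construct an explicit noise covariance whose variance is controlled by the $L^2$ error in approximating $\mathcal T$ (Theorem 2). The target needs a Poincaré inequality, and the approximating fields must be smooth and bounded. The low-rank training loss of Anonymous (2027) then bounds the variance directly (Corollary 7). With a Gaussian kernel in place of a learned operator, one target-independent rule has asymptotic variance $o(1/N)$ for every fixed observable (Corollary 6).

For the second question, we show that when the spectrum is discrete, no nonanticipating coupling can get past the $2N$-th singular value of $\mathcal T$ (Theorem 3). This order is attained for smooth positive targets on tori. There we find the optimal variance over every integer Sobolev class, with no logarithmic loss (Theorem 4). For well-conditioned log-concave targets on $\mathbb R^d$, we find the optimal worst-case variance up to constants independent of both $N$ and $d$ (Theorem 5). All results concern stationary particles and the limit of long averaging time.

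## 2 PRELIMINARIES

We first recall the transport operator. We then define couplings and express their variance through it.

### 2.1 LANGEVIN DIFFUSION AND THE TRANSPORT OPERATOR

Let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$ or on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. Throughout, $V$ is smooth with bounded Hessian and $\pi$ satisfies a Poincaré inequality. Put $\mathcal L=-\Delta+\nabla V\cdot\nabla$ and $P_t=e^{-t\mathcal L}$, and let $\lambda_1>0$ be the spectral gap.

An *observable* is a smooth function $f\in L^2(\pi)$ with $\pi f=0$. We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm and $\|f\|_s=\|\mathcal L^{s/2}f\|_\pi$.

The transport operator $\mathcal T=\nabla\mathcal L^{-1}$ maps mean-zero functions to vector fields and has norm $\lambda_1^{-1/2}$. When the spectrum is discrete, let $\phi_0=1,\phi_1,\dots$ be orthonormal eigenfunctions with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ for $k\ge1$. The fields $\mathbf e_k=\nabla\phi_k/\sqrt{\lambda_k}$ are orthonormal, and $\mathcal T\phi_k=\lambda_k^{-1/2}\mathbf e_k$ (Anonymous, 2027, Proposition 2).

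### 2.2 COUPLINGS AND THEIR ASYMPTOTIC VARIANCE

A *coupling* is a system
$$dX_i=-\nabla V(X_i)\,dt+\sqrt2\,dW_i,\qquad X_i(0)\sim\pi,\qquad i=1,\dots,N,$$
adapted to a common filtration in which each $W_i$ is a standard Brownian motion. It need not be Markovian. Its covariations have the form $d\langle W_i,W_j\rangle=\mathbf U_{ij}(t)\,dt$, where $\mathbf U\succeq0$ and $\mathbf U_{ii}=I_d$. In particular $\mathbf U\preceq NI$.

Conversely, let $\mathbf U(\mathbf x)\succeq0$ be a smooth function of the configuration $\mathbf x=(x_1,\dots,x_N)$ with $\mathbf U_{ii}=I_d$. Its square root is locally Lipschitz (Stroock & Varadhan, 1979, Section 5.2). Driving the system by $d\mathbf W=\mathbf U(\mathbf X)^{1/2}d\widetilde{\mathbf W}$, with $\widetilde{\mathbf W}$ standard, gives a Markovian coupling by Lévy's characterization. We always start such a coupling from independent draws of $\pi$.

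With $\mu_t=\frac1N\sum_i\delta_{X_i(t)}$, define
$$\sigma^2(f)=\limsup_{T\to\infty}\,T\,\mathbb E\Big(\frac1T\int_0^T\mu_tf\,dt\Big)^2,\qquad \mathcal R_{N,s}=\inf_{\text{couplings}}\ \sup_{\|f\|_s\le1}\sigma^2(f).$$
We abbreviate $\mathcal R_N=\mathcal R_{N,0}$.

For a vector field $\xi$, write $\xi(\mathbf x)=(\xi(x_1),\dots,\xi(x_N))$. Itô's formula for $g=\mathcal L^{-1}f$ gives
$$\int_0^T\mu_tf\,dt=\mu_0g-\mu_Tg+\frac{\sqrt2}N\sum_i\int_0^T\mathcal Tf(X_i)\cdot dW_i .$$
The first two terms are bounded in $L^2$, so
$$\sigma^2(f)=\limsup_{T\to\infty}q_T(\mathcal Tf),\qquad q_T(\xi):=\frac2{N^2T}\int_0^T\mathbb E\langle\xi(\mathbf X_t),\mathbf U(t)\,\xi(\mathbf X_t)\rangle\,dt.\tag{1}$$
Independent particles have $\sigma^2(f)=\frac2N\|\mathcal Tf\|_\pi^2$.

## 3 COUPLING THROUGH THE TRANSPORT OPERATOR

By eq. (1), a good coupling puts little noise along the fields $\mathcal Tf$ while giving each particle its full share of noise. We construct such couplings (Section 3.1), prove a limit that applies to all couplings (Section 3.2), and match the two (Section 3.3).

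### 3.1 Cancelling Noise along Prescribed Fields

Projecting the noise away from a subspace would change the law of the individual particles. The next lemma repairs this, provided that no particle carries much of the subspace.

**Lemma 1 (Restoring the marginals).** *Let $0\preceq\mathbf P\preceq I$ act on $(\mathbb R^d)^N$, with $\mathbf P_{ii}\preceq I_d/6$ for all $i$. There is a unique symmetric block-diagonal $\mathbf D$ for which $\mathbf U[\mathbf P]:=(I-\mathbf P)\mathbf D(I-\mathbf P)$ has identity diagonal blocks. It depends smoothly on $\mathbf P$, and $0\preceq\mathbf U[\mathbf P]\preceq2(I-\mathbf P)^2\preceq2I$.*

Let $\mathcal H$ be a Hilbert space. A *dictionary* is a family of linear maps $B(x):\mathcal H\to\mathbb R^d$ such that $\|B(x)\|_{\rm op}\le1$ and the kernel $K(x,y)=B(x)B(y)^*$ is smooth. Each $c\in\mathcal H$ defines a vector field $Bc$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,6]$ and to $0$ on $[7,\infty)$, and put $\psi(u)=\chi(u)/(1+u/6)$. With $\mathbf K=[K(x_i,x_j)]_{i,j\le N}$, define
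$$\mathbf U(\mathbf x)=\mathbf U[\,I-\psi(\mathbf K)\,].\tag{2}$$
Lemma 1 applies because $0\le1-\psi(u)\le\min(1,u/6)$ for $u\ge0$.

**Theorem 2 (Variance from transport approximation).** *For every dictionary, every $N$, and every observable $f$, the coupling (2) satisfies*
$$\sigma^2(f)\le\inf_{c\in\mathcal H}\Big\{\frac4N\|\mathcal Tf-Bc\|_\pi^2+\frac{12\,\theta}{N^2}\|c\|^2\Big\}$$
*with $\theta=1$. If $\mathcal H=\mathbb R^r$ and $\mathbb E_\pi[B^*B]\succeq aI$, the bound holds with $\theta=\min\{1,\,34re^{-aN/5}\}$.*

The same coupling serves all observables. Taking $c=0$ shows that even a useless dictionary costs at most a factor of two relative to independent particles.

### 3.2 The Spectral Limit of All Couplings

**Theorem 3 (Universal lower bound).** *If $\mathcal L$ has discrete spectrum, then for every $N$,*
$$\mathcal R_N\ge\frac1{\lambda_1+\dots+\lambda_{2N-1}}\ge\frac1{2N\lambda_{2N}}.$$

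The proof shows that a small long-time variance forces the empirical measure to be accurate at typical single times. A measure with $N$ atoms cannot be accurate on all of a suitable family of functions built from $2N$ eigenfunctions.

### 3.3 Matching Rates

On a torus, the best coupling replaces $\lambda_1$ by $\lambda_N$, up to constants.

**Theorem 4 (Optimal order on the torus).** *Let $V$ be smooth on $\mathbb T^d$, and let $s\ge0$ be an integer. Then*
$$\mathcal R_{N,s}\asymp\frac1{N\lambda_N^{\,1+s}}\asymp N^{-1-2(s+1)/d},$$
*with constants depending only on $V$, $d$ and $s$. For each integer $m\ge1$, one smooth covariance $\mathbf U(\mathbf x)$, depending only on $N$, $d$ and $m$, attains this order for every $V$ and every $s<m$, with constants that also depend on $m$.*

This coupling is local. It groups nearby particles into dyadic cubes and cancels the noise along polynomial fields within each cube. The cube sizes adapt to the configuration, which avoids a logarithmic loss.

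On $\mathbb R^d$, the tails impose a second limit. Let $\gamma_n=\min\{k:\binom{d+k}k>n\}$, the $n$-th nonzero eigenvalue for the standard Gaussian, and put
$$G(N,d)=\min\{\gamma_{2N},\ \log 2N\}.$$

**Theorem 5 (Optimal order for log-concave targets).** *Suppose that $\alpha I\preceq\nabla^2V\preceq\beta I$ on $\mathbb R^d$, with $\alpha>0$. There is an absolute constant $C$ such that, for all $N$ and $d$,*
$$\frac1{2\beta\,N\,G(N,d)}\le\mathcal R_N\le\frac C{\alpha\,N\,G(N,d)}.$$

The upper bound is attained by eq. (2) with a clipped low-rank truncation of $\mathcal T$. For bounded $\beta/\alpha$, the best worst-case gain over independence is thus of order $\log N$ in fixed dimension. It is bounded when $N$ is at most a fixed power of $d$. Large gains for these targets require restricting the observables, as the dictionaries of the next section do.

## 4 IMPLEMENTING THE COUPLING

We describe a kernel dictionary (Section 4.1), a learned dictionary (Section 4.2), and a discrete-time algorithm (Section 4.3).

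### 4.1 KERNEL DICTIONARY

On $\mathbb R^d$, take $K(x,y)=e^{-|x-y|^2/2}I_d$. Let $\mathcal H$ be its reproducing kernel Hilbert space of vector fields, and let $B(x)$ be evaluation at $x$. The rule does not use the target, and eq. (2) reduces to computations with $N\times N$ matrices.

**Corollary 6 (Beating the Monte Carlo rate).** *For this coupling, $N\sigma^2(f)\to0$ as $N\to\infty$ for every observable $f$. If $\mathcal Tf\in\mathcal H$, then $\sigma^2(f)\le12N^{-2}\|\mathcal Tf\|_{\mathcal H}^2$.*

### 4.2 LEARNED DICTIONARY

Assume that the spectrum is discrete. Anonymous (2027) fits $\widehat{\mathcal T}=\sum_{k\le r}\mathbf b_k\otimes g_k$ by minimizing
$$\mathcal J(\widehat{\mathcal T})=\|\widehat{\mathcal T}\|_{\rm HS}^2-2\operatorname{Tr}(\widehat{\mathcal T}^*\mathcal T),$$
whose minimum at rank $r$ is $-\sum_{k\le r}\lambda_k^{-1}$. Let $\delta=\mathcal J(\widehat{\mathcal T})+\sum_{k\le r}\lambda_k^{-1}$ be the excess population loss.

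Suppose that the fields $\mathbf b_k$ are smooth, bounded and not all zero. Let the columns of $E(x)$ form an $L^2(\pi)$-orthonormal basis of their span, and set $\kappa=\sup_x\|E(x)\|_{\rm op}^2$.

**Corollary 7 (A guarantee from the training loss).** *With the dictionary $B=E/\sqrt\kappa$, every observable with $\|f\|_\pi\le1$ satisfies*
$$\sigma^2(f)\le\frac4N\Big(\frac1{\lambda_{r+1}}+\delta\Big)+\frac{12\kappa}{N^2\lambda_1}\min\big\{1,\ 34re^{-N/(5\kappa)}\big\}.$$

The learned fields need not be gradients, and no bound on their derivatives enters.

### 4.3 DISCRETE-TIME ALGORITHM

On $\mathbb R^d$, given a step size $h$, compute $Y_i=X_i-h\nabla V(X_i)$, draw $\mathbf Z\sim\mathcal N(0,\mathbf U(\mathbf Y))$ with $\mathbf U$ from eq. (2), and set
$$X_i^+=Y_i+\sqrt{2h}\,Z_i .$$
Each particle is exactly an unadjusted Langevin chain. Denote its transition operator by $\mathcal M$.

**Proposition 8 (Cost of discretization).** *Suppose that each chain starts from an invariant law $\pi_h$ of $\mathcal M$, and let $\nu_h$ be the law of $Y_i$. Let $f=(g-\mathcal Mg)/h$, where $g\in C^2$ and $g,\nabla g,\nabla^2g\in L^2(\pi_h)$. Put $\bar g=g*\mathcal N(0,2hI)$. Then, for every $c\in\mathcal H$,*
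$$\limsup_{n\to\infty}nh\,\mathbb E\Big(\frac1n\sum_{j<n}\mu_jf\Big)^2\le\frac4N\|\nabla\bar g-Bc\|_{\nu_h}^2+\frac{12}{N^2}\|c\|^2+\frac{4h}N\,\mathbb E_{\pi_h}\|\nabla^2g\|_F^2 .$$

## 5 RELATED WORK AND DISCUSSION

**Coupled chains.** Antithetic couplings of Markov chains were developed by Frigessi et al. (2000) and Craiu & Meng (2005). Our framework is that of Nüsken & Pavliotis (2019), who related the variance of coupled diffusions to the Poisson equation and studied the structure of optimal couplings. Their objective concerns a given observable, whereas ours is the worst case over a class. Farell (2026) studies a fixed zero-sum coupling of Langevin chains, which cancels the noise in linear ensemble averages on quadratic targets.

Array-RQMC and sequential quasi-Monte Carlo beat the Monte Carlo rate over a fixed number of discrete steps (L'Ecuyer et al., 2008; Gerber & Chopin, 2015). Corollary 6 is a long-time counterpart for diffusions. We know of no earlier matching upper and lower bounds in $N$ for couplings of Langevin diffusions.

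**Spectral transport and control variates.** The transport operator and its low-rank objective are taken from Anonymous (2027), who builds on Chewi et al. (2020). Kalise et al. (2026) use finite-rank drift feedback to improve local population convergence. Xu & Ishikawa (2026) observe a cancellation of sampling error on retained eigenfunctions in a deterministic transport scheme. Approximate Poisson solutions also yield control variates (Henderson & Glynn, 2002). Those modify the estimator, so our lower bounds, which concern plain ensemble averages, do not apply to them.

**Sources of the techniques.** The form of $\mathbf U$ in Lemma 1 is a block version of the ellipsoid-fitting construction of Saunderson et al. (2012). Ridge-type covariance bounds such as eq. (4) below are familiar from vector balancing (Nikolov, 2013; Harshaw et al., 2024). Lemma 9 is a matrix analogue, for Brownian functionals, of concentration under sub-isotropic updates (Bansal, 2019). The test functions for Theorem 3 combine the positivity argument of Welch (1974) with a radially normalized spectral embedding, as in Lee et al. (2014). The exponent in Theorem 4 is that of randomized integration at smoothness $s+1$ (Bakhvalov, 1959). The passage from Hilbert–Schmidt loss to operator norm in Corollary 7 follows Gu (2015).

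## 6 CONCLUDING REMARKS

The transport operator determines the variance of every coupling of Langevin diffusions. Its bounded approximations give couplings with no added bias, and its singular values limit all couplings. On tori and for well-conditioned log-concave targets, we have identified the optimal order.

The results have limits. Since each particle keeps its law, coupling does not shorten burn-in. The constant $\kappa$ can be large for metastable targets, whose slow fields concentrate on barriers, and we do not determine $\mathcal R_N$ for general targets. The constants in Theorem 4 depend on the target and the dimension. Our discrete-time bound contains an additional term of order $h/N$. Finally, we count variance per particle and do not account for the cost of forming the covariance.

# APPENDIX

## A PROOFS OF MAIN RESULTS

### A.1 PROOF OF LEMMA 1

Equip the symmetric block-diagonal matrices with the operator norm. Let $\Psi(\mathbf D)$ be the block-diagonal part of $(I-\mathbf P)\mathbf D(I-\mathbf P)$. Then
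$$\Psi(\mathbf D)_i-\mathbf D_i=-\mathbf P_{ii}\mathbf D_i-\mathbf D_i\mathbf P_{ii}+(\mathbf P\mathbf D\mathbf P)_{ii}.$$
Since $\pm\mathbf P\mathbf D\mathbf P\preceq\|\mathbf D\|\mathbf P^2\preceq\|\mathbf D\|\mathbf P$, each of the three terms has norm at most $\|\mathbf D\|/6$. Hence $\|\Psi-\mathrm{id}\|\le1/2$.

By the Neumann series, $\mathbf D=\Psi^{-1}(I)$ exists, is smooth in $\mathbf P$, and satisfies $\|\mathbf D-I\|\le1$. Thus $0\preceq\mathbf D\preceq2I$, which gives the claim. □

### A.2 CONCENTRATION FOR COUPLED PARTICLES

The joint law of the coupled particles is not explicit. The next lemma shows that the bound $\mathbf U\preceq2I$ alone gives concentration similar to that of independent particles.

**Lemma 9 (Matrix Chernoff bound under coupling).** *Let $W_1,\dots,W_N$ be Brownian motions on $[0,T]$ in a common filtration, with covariation density $\mathbf U\preceq2I$. Let $\zeta_1,\dots,\zeta_N$ be independent and measurable at time $0$. Let $A_i$ be a measurable function of $(\zeta_i,W_i)$.*

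*(i) If the $A_i$ are real and square integrable, then $\operatorname{Var}\sum_iA_i\le2\sum_i\operatorname{Var}A_i$.*

*(ii) If the $A_i$ are symmetric $r\times r$ matrices with $0\preceq A_i\preceq I$ and $\sum_i\mathbb EA_i\succeq aI$, then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iA_i\Big)\le b\Big)\le r\,e^{b/2-a/5}.$$

*Proof.* Martingale representation in the filtration of $(\zeta_i,W_i)$ gives
$$M_i(t):=\mathbb E[A_i\mid\zeta_i,W_i|_{[0,t]}]=M_i(0)+\sum_{k=1}^d\int_0^tH_{ik}\,dW_{ik}.$$
These remain stochastic integrals in the common filtration, and the $M_i(0)$ are independent. Part (i) follows from the Itô isometry and $\mathbf U\preceq2I$.

For (ii), note that $0\preceq M_i\preceq I$. Put $S_i=(2I-M_i)^{-1}$ and $L_{ik}=S_iH_{ik}S_i$. Itô's formula gives
$$dS_i=\sum_kL_{ik}\,dW_{ik}+\sum_kL_{ik}S_i^{-1}L_{ik}\,dt.$$
Since $S_i^{-1}\succeq I$, the drift of $Y=-\sum_i(S_i-\frac12I)$ is at most $-\sum_{i,k}L_{ik}^2$.

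The Hessian of $\operatorname{Tr}\exp$ at $Y$ is a positive semidefinite form $\mathcal Q$, with
$$\mathcal Q(L,L)=\int_0^1\operatorname{Tr}(e^{uY}Le^{(1-u)Y}L)\,du\le\operatorname{Tr}(e^YL^2).$$
The inequality follows by diagonalizing $Y$ and using convexity of the exponential. The second-order Itô term of $\operatorname{Tr}e^Y$ is therefore
$$\frac12\sum_{i,k,j,l}\mathbf U_{ik,jl}\,\mathcal Q(L_{ik},L_{jl})\le\sum_{i,k}\mathcal Q(L_{ik},L_{ik})\le\sum_{i,k}\operatorname{Tr}(e^YL_{ik}^2).$$
The drift of $Y$ offsets this term, so $\operatorname{Tr}e^Y$ is a bounded supermartingale.

Because $M_i/4\preceq S_i-\frac12I\preceq M_i/2$, we obtain
$$\mathbb E\operatorname{Tr}e^{-\frac12\sum A_i}\le\mathbb E\operatorname{Tr}e^{-\frac14\sum M_i(0)}\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{-M_i(0)/4}\Big).$$
The last step is the subadditivity of matrix cumulants for independent summands (Tropp, 2012, Lemma 3.4). Since $e^{-x/4}\le1-x/5$ on $[0,1]$ and $\log x\le x-1$, the right side is at most $re^{-a/5}$. Markov's inequality finishes the proof. □

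### A.3 PROOF OF THEOREM 2

Fix a configuration and define $J:\mathcal H\to(\mathbb R^d)^N$ by $Jc=(B(x_i)c)_i$, so that $\mathbf K=JJ^*$. Since $\psi(u)^2(1+u/3)\le1$ for $u\ge0$, the map
$$(z,c')\mapsto\psi(\mathbf K)(z+Jc'/\sqrt3)$$
is a contraction. Hence
$$|\psi(\mathbf K)(z+Jc)|^2\le|z|^2+3\|c\|^2.\tag{3}$$
If $J^*J\succeq7I$, then $\psi(\mathbf K)J=J\psi(J^*J)=0$, and the last term can be dropped. With Lemma 1, this gives for every field $\xi$
$$\langle\xi(\mathbf x),\mathbf U\xi(\mathbf x)\rangle\le2\sum_i|\xi(x_i)-B(x_i)c|^2+6\|c\|^2\,\mathbf 1\{J^*J\not\succeq7I\}.\tag{4}$$
Insert $\xi=\mathcal Tf$ into eq. (1) and use $X_i(t)\sim\pi$. This proves the bound with $\theta=1$.

In the finite-rank case, apply Lemma 9(ii) to $A_i=B^*B(X_i(t))$. This is a function of $(X_i(0),W_i)$ because the Langevin equation has a unique strong solution. We obtain
$$\mathbb P(J^*J\not\succeq7I)\le re^{7/2-aN/5}\le34re^{-aN/5}$$
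at every time, which proves the second claim. □

### A.4 PROOF OF THEOREM 3

**Lemma 10 (From long-time variance to a functional inequality).** *Suppose that some coupling satisfies $\sigma^2(f)\le R\|f\|_s^2$ for all observables. Let $F=(F_1,\dots,F_n)$ have components in $L^2(\pi)$ with $\|F_j\|_{s+1}<\infty$, and suppose that $F(x)\cdot F(y)\ge0$ for all $x,y$. Then*
$$\frac1N\,\pi|F|^2-|\pi F|^2\le\frac R2\sum_j\|F_j\|_{s+1}^2.$$

*Proof.* Let $g=F_j-\pi F_j$. The function $P_ug$ is smooth for $u>0$. Itô's formula and an $L^2$ limit give
$$\mu_tg=\mu_0P_tg+\frac{\sqrt2}N\sum_i\int_0^t\nabla P_{t-u}g(X_i(u))\cdot dW_i(u).$$
Square, take expectations and average over $t\in[0,T]$. By Fubini's theorem,
$$\frac1T\int_0^T\mathbb E(\mu_tg)^2dt\le\frac1T\int_0^T\|P_tg\|_\pi^2\,dt+\int_0^\infty q_T(\nabla P_ug)\,du.$$

The first term on the right tends to zero. In the second, $q_T(\nabla P_ug)\le2\|\nabla P_ug\|_\pi^2$, which is integrable in $u$. Also $\nabla P_ug=\mathcal T(\mathcal LP_ug)$. The reverse Fatou lemma, eq. (1) and the spectral theorem give
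$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E(\mu_tg)^2dt\le R\int_0^\infty\|\mathcal LP_ug\|_s^2\,du=\frac R2\|F_j\|_{s+1}^2.$$

On the other hand, dropping the nonnegative off-diagonal terms of $|\mu_tF|^2$ gives, at every time,
$$\mathbb E|\mu_tF-\pi F|^2=\mathbb E|\mu_tF|^2-|\pi F|^2\ge\frac1N\pi|F|^2-|\pi F|^2.$$
Summing the upper bound over $j$ proves the lemma. □

*Proof of Theorem 3.* Let $\Phi=(\phi_0,\dots,\phi_{2N-1})$, so that $|\Phi|\ge1$. Put
$$F=\Phi\Phi^\top/|\Phi|,$$
viewed as a vector with the Frobenius inner product. Then $F(x)\cdot F(y)\ge0$ and $\pi|F|^2=\pi|\Phi|^2=2N$.

For any matrix $A$, orthonormality of the $\phi_k$ gives
$$A\cdot\pi F=\pi\frac{\Phi^\top A\Phi}{|\Phi|}\le\pi|A\Phi|\le\|A\|_F.$$
Hence $|\pi F|\le1$.

Write $\Phi=\rho\,\omega$ with $|\omega|=1$, so that $F=\rho\,\omega\omega^\top$. Then
$$|\nabla F|^2=|\nabla\rho|^2+2\rho^2|\nabla\omega|^2\le2|\nabla\Phi|^2.$$
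Lemma 10 with $s=0$ now yields $2-1\le R\sum_{k=1}^{2N-1}\lambda_k$. □

### A.5 PROOF OF THEOREM 4

The density of $\pi$ takes values in an interval $[p_-,p_+]\subset(0,\infty)$. By the min–max principle, $\lambda_N\asymp N^{2/d}$. By elliptic regularity, $\|f\|_s\asymp\|f\|_{H^s}$ and $\|\mathcal Tf\|_{H^{s+1}}\le C\|f\|_s$ for observables. Constants below may depend on $V$, $d$, $s$ and $m$.

**Lower bound.** Rescale a fixed smooth nonnegative bump so that it is supported in a cube of volume $1/(2Np_+)$, and call the result $F$. By Cauchy–Schwarz, $(\pi F)^2\le\pi F^2/(2N)$. By scaling, $\|F\|_{s+1}^2\le CN^{2(s+1)/d}\pi F^2$. Lemma 10 gives $\mathcal R_{N,s}\ge cN^{-1-2(s+1)/d}$.

**Construction.** Fix a configuration $\mathbf y$ and a half-open dyadic cube $Q\subset[0,1)^d$. On vectors indexed by $\{i:y_i\in Q\}$, let $\mathbf P^Q$ be the orthogonal projection onto the evaluations of polynomials of degree less than $m$. Call $Q$ *good* if it contains a particle and all diagonal entries of $\mathbf P^Q$ are at most $1/6$.

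Let $j_*$ be the largest integer with $2^{j_*d}\le N$. Starting from the unit cube, split a cube of level $j<j_*$ whenever all its children are good. The resulting leaves partition the torus, and every leaf other than the unit cube is good.

Let $\mathbf P$ be the direct sum of $\mathbf P^Q\otimes I_d$ over the leaves. If the unit cube is a leaf and is not good, set $\mathbf P=0$ instead. Put $\mathbf U^0(\mathbf y)=\mathbf U[\mathbf P]$, and smooth it by setting
$$\mathbf U(\mathbf x)=\mathbb E\,\mathbf U^0(\mathbf x+\epsilon\mathbf Z),\qquad\epsilon=N^{-m/d},\qquad\mathbf Z\sim\mathcal N(0,I_{Nd}).$$
This function is smooth and independent of $V$. It has identity diagonal blocks and satisfies $0\preceq\mathbf U\preceq2I$.

**Large leaves are rare.** Run this coupling, fix a time $t$, and put $Y_i=X_i(t)+\epsilon Z_i$ with $\mathbf Z$ independent of the process. Each $Y_i$ has a density with values in $[p_-,p_+]$. Lemma 9 applies to functions of the $Y_i$: continue the $W_i$ independently on $[t,t+1]$ and take $Z_i$ to be their increments.

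Let $Q$ have level $j\le j_*$. Put $n_j=N2^{-jd}\ge1$, and let $N_Q$ be the number of $Y_i$ in $Q$. Let $w$ be the vector of an orthonormal basis of the polynomials of degree less than $m$, for normalized Lebesgue measure on $Q$. By scaling, $|w|^2\le\Lambda$ on $Q$, where $\Lambda$ depends only on $m$ and $d$.

The matrices $A_i=\Lambda^{-1}\mathbf 1_Q(Y_i)\,w(Y_i)w(Y_i)^\top$ satisfy
$$0\preceq A_i\preceq I,\qquad\sum_i\mathbb EA_i\succeq(p_-n_j/\Lambda)I.$$
If $\sum_iA_i\succeq6I$, then $Q$ is good, because
$$\mathbf P^Q_{ii}=w(Y_i)^\top\Big(\Lambda\sum_lA_l\Big)^{-1}w(Y_i)\le\frac16 .$$
Lemma 9(ii) therefore gives $\mathbb P(Q\text{ is not good})\le Ce^{-cn_j}$.

A leaf of level $j<j_*$ has a child that is not good, and $n_{j_*}<2^d$. Hence $\mathbb P(Q\text{ is a leaf})\le Ce^{-cn_j}$ at every level. Lemma 9(i) gives $\mathbb EN_Q^2\le Cn_j^2$. By Cauchy–Schwarz,
$$\mathbb E\big[N_Q\mathbf 1\{Q\text{ is a leaf}\}\big]\le Cn_je^{-cn_j}.\tag{5}$$

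**Approximation within the leaves.** Let $\xi=\mathcal Tf$, $a=s+1\le m$ and $p=2+2/d$. The Sobolev embedding $H^1\subset L^p$ on a cube and the Bramble–Hilbert lemma give a deterministic polynomial field $\xi_Q$ of degree less than $a$ such that
$$\Big(\frac1{|Q|}\int_Q|\xi-\xi_Q|^p\Big)^{2/p}\le C\,2^{-2ja}\,\frac1{|Q|}\int_Q|\nabla^a\xi|^2.$$
Hölder's inequality and eq. (5) yield
$$\begin{aligned}
\mathbb E\Big[\mathbf 1\{Q\text{ is a leaf}\}\sum_{Y_i\in Q}|\xi-\xi_Q|^2(Y_i)\Big]
&\le\big(Cn_je^{-cn_j}\big)^{1-2/p}\Big(Np_+\int_Q|\xi-\xi_Q|^p\Big)^{2/p}\\
&\le CN\,e^{-c'n_j}\,2^{-2ja}\int_Q|\nabla^a\xi|^2.
\end{aligned}$$

On a good leaf, $I-\mathbf P$ annihilates the values of $\xi_Q$. The event that the unit cube is not good contributes at most $CNe^{-c'N}\|\xi\|_{L^p}^2$, again by Hölder's inequality. Sum over all cubes, using $\mathbf U^0\preceq2(I-\mathbf P)^2$ and $2^{-2ja}=(n_j/N)^{2a/d}$. This gives
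$$\mathbb E\langle\xi(\mathbf Y),\mathbf U^0(\mathbf Y)\xi(\mathbf Y)\rangle\le CN^{1-2a/d}\Big(1+\sum_{j\le j_*}n_j^{2a/d}e^{-c'n_j}\Big)\|\xi\|_{H^a}^2.$$
The sum is bounded independently of $N$, since the $n_j\ge1$ form a geometric sequence.

**Removing the smoothing.** Since $0\preceq\mathbf U^0\preceq2I$,
$$\mathbb E\langle\xi(\mathbf X_t),\mathbf U(\mathbf X_t)\xi(\mathbf X_t)\rangle\le2\,\mathbb E\langle\xi(\mathbf Y),\mathbf U^0(\mathbf Y)\xi(\mathbf Y)\rangle+4\,\mathbb E|\xi(\mathbf X_t)-\xi(\mathbf Y)|^2.$$
The last term is at most $CN\epsilon^2\|\xi\|_{H^1}^2$, and $\epsilon^2\le N^{-2a/d}$. All bounds are uniform in $t$. Eq. (1) therefore gives $\sigma^2(f)\le CN^{-1-2a/d}\|f\|_s^2$. □

### A.6 PROOF OF THEOREM 5

We use three published consequences of $\alpha I\preceq\nabla^2V\preceq\beta I$.

1. A $1$-Lipschitz map $S$ pushes $\pi$ forward to $\mathcal N(0,\beta^{-1}I)$ (Caffarelli, 2000; see also Milman, 2018).
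2. The spectrum is discrete, and $\alpha\gamma_n\le\lambda_n\le\beta\gamma_n$ (Milman, 2018).
3. One has $|\nabla P_tg|\le e^{-\alpha t}P_t|\nabla g|$, and $P_t:L^2(\pi)\to L^4(\pi)$ is a contraction when $e^{2\alpha t}=3$ (Bakry et al., 2014).

**Lower bound.** Theorem 3 and fact 2 give $\mathcal R_N\ge1/(2\beta N\gamma_{2N})$.

Next take $F=\exp(\tau\sqrt\beta\,S_1)$, where $S_1$ is the first coordinate of $S$ and $\tau^2=\log2N$. Gaussian integration gives $(\pi F)^2=\pi F^2/(2N)$, and the Lipschitz bound gives $\pi|\nabla F|^2\le\beta\tau^2\pi F^2$. Lemma 10 yields $\mathcal R_N\ge1/(\beta N\log2N)$. The two bounds together prove the lower estimate.

**Choice of rank.** Let $\ell=\min\{\gamma_{2N}-1,\lfloor\log2N\rfloor\}$ and $k=\lfloor\ell/100\rfloor$. Then
$$G(N,d)/100\le k+1\le1+\log2N.$$
Let $r$ be the number of nonzero eigenvalues below $\alpha(k+1)$. If $r=0$, independent particles already satisfy the upper bound. Otherwise fact 2 gives $k\ge1$ and $r<\binom{d+k}k$.

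By the choice of $\ell$, we have $(1+d/\ell)^\ell\le\binom{d+\ell}\ell\le2N$ and $e^\ell\le2N$. The function $x\mapsto(e(1+d/x))^x$ is increasing, so
$$r\le\big(e(1+d/k)\big)^k\le\big(100e(1+d/\ell)\big)^{\ell/100}\le(2N)^{0.07}.$$
Also $3^k\le(2N)^{0.011}$. Hence $3^k\sqrt r\le(2N)^{1/20}$.

**The dictionary.** Let $E(x)$ have columns $\mathbf e_1(x),\dots,\mathbf e_r(x)$, so that $\pi\|E\|_F^2=r$. Put
$$\kappa=\sqrt N,\qquad w=(1+\|E\|_F^2/\kappa)^{-1/2},\qquad B=wE/\sqrt\kappa.$$
Then $B$ is a dictionary. Since $(1-w)^4\le1-w\le\|E\|_F^2/\kappa$, we have $\pi(1-w)^4\le r/\kappa$.

Let $\|f\|_\pi\le1$, and let $\eta=Ec_0$ be the projection of $\mathcal Tf$ onto the span of $\mathbf e_1,\dots,\mathbf e_r$. Then
$$|c_0|^2=\|\eta\|_\pi^2\le\frac1\alpha,\qquad\|\mathcal Tf-\eta\|_\pi^2\le\frac1{\alpha(k+1)}.$$
With $e^{2\alpha t}=3$, write $\eta=\nabla P_tg$, where $\|\nabla g\|_\pi\le e^{\alpha(k+1)t}\|\eta\|_\pi$. Fact 3 gives $\|\eta\|_{L^4(\pi)}^2\le3^k\|\eta\|_\pi^2$. By Cauchy–Schwarz,
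$$\|(1-w)\eta\|_\pi^2\le3^k\sqrt{r/\kappa}\,\|\eta\|_\pi^2\le2N^{-1/5}/\alpha.$$

Apply Theorem 2 with $c=\sqrt\kappa\,c_0$, for which $Bc=w\eta$. We obtain
$$\sigma^2(f)\le\frac1{\alpha N}\Big(\frac8{k+1}+16N^{-1/5}+12N^{-1/2}\Big)\le\frac{C'}{\alpha N(k+1)}\le\frac C{\alpha N\,G(N,d)}.\qquad\square$$

## B PROOFS FOR THE IMPLEMENTATIONS

### B.1 PROOF OF COROLLARY 6

Suppose that $\xi\in L^2(\pi;\mathbb R^d)$ is orthogonal to $\mathcal H$. Then the Gaussian convolution of the finite measure $\xi\,d\pi$ vanishes, and taking Fourier transforms shows that $\xi=0$. Thus $\mathcal H$ is dense in $L^2(\pi;\mathbb R^d)$.

For each $\eta\in\mathcal H$, Theorem 2 gives $\limsup_NN\sigma^2(f)\le4\|\mathcal Tf-\eta\|_\pi^2$. The infimum of the right side is zero. For the second claim, take $\eta=\mathcal Tf$. □

### B.2 PROOF OF COROLLARY 7

Let $\Pi_n$ project onto the span of $\phi_1,\dots,\phi_n$, with $n>r$. By Weyl's inequality, the $j$-th singular value of $(\mathcal T-\widehat{\mathcal T})\Pi_n$ is at least the $(j+r)$-th singular value of $\mathcal T\Pi_n$. Applying this for $j\ge2$ gives
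$$\|(\mathcal T-\widehat{\mathcal T})\Pi_n\|_{\rm op}^2+\sum_{k=r+2}^n\lambda_k^{-1}\le\|(\mathcal T-\widehat{\mathcal T})\Pi_n\|_{\rm HS}^2=\sum_{k=1}^n\lambda_k^{-1}+\mathcal J(\widehat{\mathcal T}\Pi_n).$$
Cancel the common terms and let $n\to\infty$. This yields $\|\mathcal T-\widehat{\mathcal T}\|_{\rm op}^2\le\lambda_{r+1}^{-1}+\delta$.

Choose $c$ so that $Bc$ is the orthogonal projection of $\mathcal Tf$ onto the span of the $\mathbf b_k$. Then $\|\mathcal Tf-Bc\|_\pi\le\|(\mathcal T-\widehat{\mathcal T})f\|_\pi$ and $\|c\|^2\le\kappa/\lambda_1$. Apply Theorem 2 with $a=1/\kappa$. □

### B.3 PROOF OF PROPOSITION 8

The sum $h\sum_{j<n}\mu_jf$ equals $\mu_0g-\mu_ng$ plus a martingale. The martingale increments are $\frac1N\sum_i\Delta_i$, where
$$\Delta_i=g(Y_i+\sqrt{2h}Z_i)-\bar g(Y_i)=\sqrt{2h}\,\nabla\bar g(Y_i)\cdot Z_i+\rho_i .$$

Condition on the past. By Gaussian integration by parts, $\rho_i$ is the part of the Hermite expansion of $\Delta_i$ in $Z_i$ of degree at least two. Hence
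$$\mathbb E\rho_i^2\le\tfrac12\mathbb E\|\nabla_{Z_i}^2\Delta_i\|_F^2=2h^2\,\mathbb E\|\nabla^2g(X_i^+)\|_F^2.$$
Each $\rho_i$ is uncorrelated with every $Z_j$, because $\mathbb E[Z_j\mid Z_i]$ is linear in $Z_i$. Lemma 9(i), with constant covariance over unit time, gives $\mathbb E(\sum_i\rho_i)^2\le2\sum_i\mathbb E\rho_i^2$.

Apply eq. (4) to the linear part and remove the conditioning. We obtain
$$\mathbb E\Big(\sum_i\Delta_i\Big)^2\le4hN\|\nabla\bar g-Bc\|_{\nu_h}^2+12h\|c\|^2+4h^2N\,\mathbb E_{\pi_h}\|\nabla^2g\|_F^2.$$
The boundary terms are bounded in $L^2$, so dividing by $hN^2$ proves the claim. □
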